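# Greedy sensor scheduling: tight bounds on the worst-sensor prediction error in time-invariant systems

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We study a fusion center that tracks a time-invariant linear Gaussian system by reading $k$ of $m$ sensors per step. The greedy scheduler repeatedly reads the sensor with the largest error variance relative to its noise. We bound the error that this myopic rule accumulates over time, measured by the time average of the worst noise-normalized error in predicting a sensor's next reading. With nonsingular process noise and a known initial state, the greedy schedule is within a factor $O(\kappa^2)$ of the best schedule at every horizon. Here $\kappa$, assumed finite, is the $H^\infty$ gain from the whitened process noise to the state increments. The factor does not depend on the dimension, the sensors, the budget or the noise level, and $\kappa\le2$ for all sampled reversible diffusions. The order $\kappa^2$ is tight, and no polynomial-time algorithm improves it unless P = NP. A weighted greedy rule has the same guarantee for the total mean-square error in predicting the readings. For arbitrarily correlated random walks, the long-run factor for the worst-sensor error is at most 3, and at most 2 when $k=1$.

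*Index Terms:* Sensor scheduling, Kalman filter, greedy algorithms, Ritt condition

## II. INTRODUCTION

A fusion center with limited bandwidth must decide at each step which sensors to read. Shamaiah, Banerjee and Vikalo [1] proposed a greedy rule that fits inside the sequential update of the Kalman filter. Using submodularity, they showed that it collects a $(1-\frac1e)$ fraction of the best information gain available *in the current step*. Each choice, however, changes the covariance from which later choices start. The guarantee therefore says nothing about the tracking error over time, which [1] evaluates by simulation.

Later work has approached this question from several sides. Most error criteria are not submodular over a horizon [2]. The total information is, and the greedy rule collects half of its optimum [3], but this does not bound the ratio of the errors. Weak submodularity gives instance-dependent guarantees on the *reduction* of the mean-square error [4], [5]. A convex relaxation is tight for independent continuous-time systems when sensors can be switched arbitrarily fast [6]. For a fixed sensor set, the optimal steady-state error admits no constant-factor approximation unless P = NP [7]; see the survey [8]. We know of no earlier dimension-free bound on the ratio between the greedy and optimal errors for coupled systems.

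In this paper, we prove such a bound for the algorithm of [1], without modifying it. We consider time-invariant systems with a fixed pool of sensors, and measure the error at the worst sensor. The worst-case ratio is governed by one number, the Ritt constant $\kappa$, which measures resonance and transient amplification. Slow modes alone do not make it large. We show that the ratio is $\Theta(\kappa^2)$, and that improving this order is NP-hard. Thus planning ahead gains at most a constant factor when $\kappa$ is bounded, while for large $\kappa$ the gain can be large but is intractable to find.

Random walks are an important special case. With independent coordinates and exact readings, scheduling them is the bamboo trimming problem, where the greedy rule is constant-competitive even for the peak error [9]. Their mean-square error is then a weighted age of information, for which factor-2 policies are known [10]. For correlated walks, the policies of [11] have a factor that depends on the process covariance, and [12] develops covariance-based index policies. We obtain factors 2 and 3 that hold for every nonsingular covariance.

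The proof rests on one matrix, chosen in the manner of Kiefer and Wolfowitz [13]. This matrix certifies a lower bound for every schedule. It also defines a least-mean-squares (LMS) predictor, whose energy inequality [14] shows that *any* schedule reads sensors of small variance on average. As in the analysis of uncertainty sampling [15], the greedy rule turns this into a bound for all sensors.

Section III states the problem. Section IV gives the general guarantees and their tightness, Section V treats random walks, and Section VI concludes. Proofs are in the Appendix.

## III. SYSTEM MODEL AND SENSOR SCHEDULING PROBLEM

The state $x_t\in\mathbb R^n$ and the reading of sensor $i\in\{1,\dots,m\}$ obey

$$x_t=Ax_{t-1}+w_t,\qquad y_t(i)=c_i'x_t+v_t(i),\qquad t=1,\dots,T. \tag{1}$$

The noises $w_t\sim\mathcal N(0,Q)$ and $v_t(i)\sim\mathcal N(0,r_i)$ are independent, with $Q\succ0$, $r_i\ge0$ and $c_i\neq0$. Unless stated otherwise, $x_0=0$.

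A *schedule* specifies $k\le m$ readings at each step. We write $P_{t|\tau}$ for the error covariance of $x_t$ given the readings up to step $\tau$. The optimal schedule may read a sensor several times in one step, with independent noises. This only strengthens our guarantees.

Replacing $x_t$, $A$ and $c_i$ by $Q^{-1/2}x_t$, $Q^{-1/2}AQ^{1/2}$ and $Q^{1/2}c_i$ changes no reading. We therefore take $Q=I$, except where $Q$ is displayed.

### A. Worst-sensor criterion

Suppose that all $r_i$ equal $r$. Unequal positive noise levels reduce to $r=1$ by the normalization used in [1]. Define

$$p_t=\max_i\,c_i'P_{t|t-1}c_i,\qquad J_T=\frac1T\sum_{t=1}^Tp_t. \tag{2}$$

Then $J_T$ is the average worst error in predicting a sensor's signal, and $J_T+r$ is the same for its reading. Let $J_T^*$ be the minimum of $J_T$ over all schedules. Since $P_{t|t-1}\succeq I$,

$$J_T^*\ge q:=\max_i|c_i|^2.$$

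### B. Mean-square-error criterion

For arbitrary $r_i$, the total error in predicting the readings is

$$\mathrm{MSE}_T=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(c_i'P_{t|t-1}c_i+r_i\big), \tag{3}$$

with minimum $\mathrm{MSE}_T^*$. Positive weights can be included by rescaling the sensors. If the sensors read the coordinates of the original state exactly, (3) is the average trace of its prediction covariance.

## IV. GREEDY SENSOR SCHEDULING

### A. The Ritt constant

**Definition 1 [Ritt constant]:** The Ritt constant of (1) is

$$\kappa=\sup_{|z|>1}\big\|(z-1)\,Q^{-1/2}(zI-A)^{-1}Q^{1/2}\big\|,$$

with $\kappa=\infty$ if $A$ has an eigenvalue outside the closed unit disc.

Finiteness of $\kappa$ is Ritt's resolvent condition [16]. It holds exactly when every eigenvalue of $A$ either lies in the open unit disc or equals 1 and is semisimple. By Parseval's identity, $\kappa$ is the $\ell^2$ gain from $(w_t)$ to $(x_t-x_{t-1})$ in whitened coordinates. Letting $z\to\infty$ shows that $\kappa\ge1$. Three examples follow directly from the definition.

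1. For a random walk, $A=I$, we have $\kappa=1$ for every $Q$.
2. If $AQ=QA'$ and the eigenvalues of $A$ lie in $[0,1]$, then $\kappa\le2$. This covers all sampled reversible linear diffusions, such as heat and consensus dynamics on an undirected graph with $Q=\sigma^2I$. It also covers $A=aI$ with $0\le a\le1$ and any $Q$.
3. If $\|Q^{-1/2}AQ^{1/2}\|\le\rho<1$, then $\kappa\le2/(1-\rho)$.

### B. The greedy scheduling algorithm

Algorithm 1 is the scheduler of [1, Algorithm 3]. Its selection costs $O(n^2mk)$ per step, and it does not use $T$. In the *variant with repetition*, a sensor remains available after being read.

---
**Algorithm 1** Greedy scheduling at step $t$

1. *Prediction:* $P\leftarrow AP_{t-1|t-1}A'+I$.
2. *Selection:* among the sensors not yet read at step $t$, read one that maximizes $c_i'Pc_i$.
3. *Update:* $P\leftarrow P-Pc_ic_i'P/(r_i+c_i'Pc_i)$, with no change if the denominator is zero.
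4. Repeat steps 2 and 3 until $k$ readings are taken, and set $P_{t|t}=P$.
---

**Theorem 1:** Let $r_i=r$ for all $i$ and $\kappa<\infty$. For all $n,m,k$ and $T$, Algorithm 1 satisfies

$$J_T+r\le3000\,\kappa^2\,(J_T^*+r). \tag{4}$$

More precisely,

$$J_T\le\kappa^2\big(2900\,J_T^*+6\sqrt{rq}\big), \tag{5}$$

and the term $6\sqrt{rq}$ can be dropped if $k=1$ or if repetition is allowed. If $x_0$ is an independent Gaussian vector with arbitrary covariance, these bounds hold up to a factor $1+O(1/T)$, whose implied constant depends on the instance.

*Proof:* See Appendix.

We have not optimized the constants. The theorem follows from two lemmas, both valid for every schedule. They involve the positive definite matrix

$$B=B_0+\tfrac8TI,\qquad B_0=\big((I-A)'(I-A)\big)^{1/2}.$$

The first lemma bounds the error from below, even when future readings may be used.

**Lemma 1:** Let $M\succeq0$, $s>0$, $Y=(B^2+sM)^{1/2}$ and $\gamma_i=c_i'Y^{-1}c_i$. Then $Y\succeq B$ and $\operatorname{tr}(Y-B)\le s\operatorname{tr}(MY^{-1})$. Moreover, every schedule satisfies

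$$\frac1T\sum_{t=1}^T\operatorname{tr}(MP_{t|T})\ge\frac3{16}\operatorname{tr}(MY^{-1})-\frac{\operatorname{tr}M}{16}-\frac k{2s}\max_i\frac{\gamma_i}{\gamma_i+r_i}. \tag{6}$$

*Proof:* See Appendix.

For the second lemma, list the $kT$ readings of a schedule in order. Let reading $j$ have vector $a_j\in\{c_1,\dots,c_m\}$ and time $t_j$. Let $g_j$ be the variance of $a_j'x_{t_j}$ given the preceding readings, and let $\bar g$ be the average of the $g_j$.

**Lemma 2:** Let $Y\succeq B$, and suppose that $c_i'Y^{-1}c_i\le\gamma$ and $r_i\le r$ for all $i$. For every schedule and every $0<\eta\le\frac12$,

$$\bar g\le48\kappa^2\gamma+2\eta r+\frac{4\kappa^2\gamma\operatorname{tr}(Y-B)}{\eta k}. \tag{7}$$

*Proof:* See Appendix.

A time average could hide occasional large errors. The next result shows that these are rare.

**Theorem 2:** There is a universal constant $C$ with the following property. If $r_i=r$, $\kappa<\infty$ and $\lambda>0$, then under Algorithm 1 at most $CT\exp(-\lambda^{1/3}/C)$ steps have $p_t>\lambda\kappa^2(J_T^*+r)$. In particular,

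$$\max_{t\le T}p_t=O\big(\kappa^2(J_T^*+r)\log^3(2T)\big).$$

*Proof:* See Appendix.

### C. A weighted greedy algorithm

For the criterion (3), it suffices to give each sensor a fixed weight.

---
**Algorithm 2** Weighted greedy scheduling

1. Set $M=\sum_ic_ic_i'$. Find $s>0$ such that $Y=(B^2+sM)^{1/2}$ satisfies $s\operatorname{tr}(MY^{-1})=8k$.
2. Set $\omega_i=c_i'Y^{-1}c_i+r_i$.
3. Run Algorithm 1 with the score $c_i'Pc_i/\omega_i$.
---

**Theorem 3:** For arbitrary $r_i\ge0$ and $\kappa<\infty$, Algorithm 2 satisfies $\mathrm{MSE}_T\le2000\,\kappa^2\,\mathrm{MSE}_T^*$.

*Proof:* See Appendix.

### D. Tightness

The greedy rule does badly when a sensor of small variance gives early warning of a large disturbance elsewhere. Finding the right warning sensors is hard in general.

**Theorem 4:** Fix integers $K\ge20$ and $T\ge2$, and consider systems with $\kappa\le K$. The following hold for both $J_T$ and $J_T+r$.

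(a) There is an instance with $n=m=2$ and $k=1$ on which Algorithm 1 exceeds the optimum by a factor of at least $K^2/100$.

(b) It is NP-hard to approximate the optimum within a factor $K^2/300$.

*Proof:* See Appendix.

## V. APPLICATION: TRACKING CORRELATED RANDOM WALKS

Let $A=I$, the dynamics simulated in [1], with a fixed pool of sensors. Here we obtain small constants and explicit estimates of the optimal error. Let $J_\infty=\limsup_TJ_T$, and let $J_\infty^*$ be its infimum over all schedules. With $\mu$ ranging over probability vectors, define in whitened coordinates

$$\Lambda=\max_\mu\operatorname{tr}\Big[\Big(\sum_i\mu_ic_ic_i'\Big)^{1/2}\Big],\qquad\alpha=\frac{\Lambda^2}{2k},\qquad\beta=\sqrt{\alpha^2+2\alpha r}.$$

**Theorem 5:** Let $A=I$, with any $Q\succ0$ and any initial covariance.

(a) If $r_i=r$, then $J_\infty^*\ge\beta$, and Algorithm 1 satisfies $J_\infty+r\le3(J_\infty^*+r)$. For $k=1$ it satisfies

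$$J_\infty\le\alpha+\beta\le2J_\infty^*.$$

(b) Suppose that sensor $i$ reads coordinate $i$ of the original state exactly, for $i=1,\dots,n$. In these coordinates, the greedy rule with score $P_{ii}/(Q^{1/2})_{ii}$ achieves

$$\limsup_T\frac1T\sum_{t=1}^T\operatorname{tr}P_{t|t-1}\le\frac{(\operatorname{tr}Q^{1/2})^2}k+\operatorname{tr}Q,$$

and no schedule achieves less than half of the right side.

*Proof:* See Appendix.

For $k=1$, the ratio in (a) is at most $1+(1+2r/\alpha)^{-1/2}$. The greedy rule therefore becomes asymptotically optimal as the measurement noise grows.

## VI. CONCLUSION

We determined, up to a universal constant, the worst-case ratio between the greedy and optimal worst-sensor prediction errors in time-invariant systems with nonsingular process noise. The ratio is of order $\kappa^2$, and no efficient scheduler has a better order unless P = NP. It is a constant for random walks and reversible diffusions of any size. The results concern the quantities that the sensors measure. They do not cover other functionals of the state, time-varying sensor pools, or systems with $\kappa=\infty$, such as undamped oscillators and chains of integrators.

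## APPENDIX

We use the following *monotonicity* throughout. A Gaussian conditional variance is the smallest mean-square error of a linear estimator. Hence it cannot decrease when the joint covariance of the signals increases in the semidefinite order, with the measurement noise held fixed.

### A. Proof of Lemma 1

The matrix square root is operator monotone, so $Y\succeq B$ and $BY^{-1}B\preceq B$. Therefore

$$s\operatorname{tr}(MY^{-1})=\operatorname{tr}Y-\operatorname{tr}(BY^{-1}B)\ge\operatorname{tr}(Y-B).$$

For (6) we may assume that all $r_i>0$. The general case follows by letting the noise variances decrease to their values.

*A smaller prior:* Put $x_0=x_{T+1}=0$. The quadratic form of the inverse covariance of $(x_1,\dots,x_T)$ is

$$\sum_{t=1}^T|x_t-Ax_{t-1}|^2\le2\sum_{t=1}^{T+1}|x_t-x_{t-1}|^2+2\sum_{t=1}^T|B_0x_t|^2.$$

Let $\Delta$ be the $T\times T$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Since $B_0^2\preceq B^2\preceq Y^2$, the covariance of the trajectory dominates

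$$R=\tfrac12\big(\Delta\otimes I+I\otimes Y^2\big)^{-1}.$$

By monotonicity, it suffices to prove (6) with $R$ as the prior covariance.

*Diagonal blocks of $R$:* For $y\ge8/T$, let $h(\phi)=(2-2\cos\phi+y^2)^{-1}$. The matrix $\Delta+y^2I$ is a compression of the corresponding positive operator on $\ell^2(\mathbb Z)$. Each diagonal entry of its inverse is therefore at most

$$\frac1\pi\int_0^\pi h=\frac1{y\sqrt{y^2+4}}\le\frac1{2y}.$$

The eigenvalues of this inverse are $h(j\pi/(T+1))$, $j=1,\dots,T$. Since $h$ decreases on $[0,\pi]$ and $h(\phi)\ge(\phi^2+y^2)^{-1}$, their average is at least

$$\frac1\pi\int_0^\pi h-\frac{h(0)}T\ge\frac1{2y}-\frac1{\pi^2}-\frac1{8y}\ge\frac3{8y}-\frac18.$$

Applying these bounds to the eigenvalues of $Y$ gives

$$R_{tt}\preceq\tfrac14Y^{-1},\qquad\frac1T\sum_tR_{tt}\succeq\tfrac3{16}Y^{-1}-\tfrac1{16}I. \tag{8}$$

*Effect of the readings:* Scale the readings to unit noise and stack their vectors in a matrix $H$ with $kT$ rows. Put $G=HRH'$. Conditioning subtracts $D=RH'(I+G)^{-1}HR\succeq0$ from $R$. Since $I\otimes M\preceq R^{-1}/(2s)$,

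$$\operatorname{tr}\big((I\otimes M)D\big)\le\frac1{2s}\operatorname{tr}\big(G(I+G)^{-1}\big)\le\frac1{2s}\sum_{j=1}^{kT}\frac{G_{jj}}{1+G_{jj}}.$$

The last step uses $((I+G)^{-1})_{jj}\ge1/(1+G_{jj})$. By (8), $G_{jj}\le\gamma_i/r_i$ when reading $j$ uses sensor $i$. Combining this with the second bound in (8) gives (6). ∎

### B. Proof of Lemma 2

*Two covariance bounds:* The map from $(w_t)$ to $(x_t-x_{t-1})$ has norm at most $\kappa$. Hence

$$\operatorname{Cov}(x_1-x_0,\dots,x_T-x_{T-1})\preceq\kappa^2I. \tag{9}$$

Next, drive (1) with a deterministic input of unit $\ell^2$ norm. Then $|x_t|^2\le T\kappa^2$ for $t\le T$. Since $(I-A)x_{t-1}=w_t-(x_t-x_{t-1})$, the sequence $(B_0x_t)$ has $\ell^2$ norm at most $1+\kappa\le2\kappa$. By Cauchy–Schwarz,

$$x_t'B_0x_t=\sum_{\tau\le t}(x_\tau-x_{\tau-1})'B_0(x_\tau+x_{\tau-1})\le4\kappa^2.$$

So the map from the input to $B^{1/2}x_t$ has squared norm at most $12\kappa^2$. For the random system, this means

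$$\operatorname{Cov}(x_t)\preceq12\kappa^2B^{-1},\qquad t\le T. \tag{10}$$

*A surrogate signal:* Put $Z=Y-B$ and $h_j=Y^{-1}a_j$. Then $a_j=Bh_j+Zh_j$ and $h_j'Bh_j+h_j'Zh_j\le\gamma$. Let $\xi_t$ be a random walk from $0$ with increment covariance $2\kappa^2I$, independent of everything else. Define

$$u_j=\sqrt2\,h_j'Bx_{t_j},\qquad\sigma_j=h_j'Z\xi_{t_j}+u_j.$$

By (9) and the inequality $\operatorname{Var}(U+V)\le2\operatorname{Var}U+2\operatorname{Var}V$, the covariance of $(\sigma_j)_j$ dominates that of $(a_j'x_{t_j})_j$. Let $v_j$ be the noise of reading $j$. By monotonicity, $g_j$ is at most the mean-square error of any linear predictor of $\sigma_j$ from $(\sigma_l+v_l)_{l<j}$. Also, (10) gives $\mathbb Eu_j^2\le24\kappa^2\gamma$.

*The LMS predictor:* Start from $\hat\xi=0$. At reading $j$, predict $h_j'Z\hat\xi$, with error $d_j=\sigma_j-h_j'Z\hat\xi$. Then update

$$\hat\xi\leftarrow\hat\xi+\frac\eta\gamma\,h_j(d_j+v_j).$$

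Let $\Phi=(\xi_t-\hat\xi)'Z(\xi_t-\hat\xi)$. Before the update, $h_j'Z(\xi_{t_j}-\hat\xi)=d_j-u_j$. Since $h_j'Zh_j\le\gamma$, the update changes $\Phi$ by at most

$$\frac\eta\gamma\Big[-2(d_j-u_j)(d_j+v_j)+\eta(d_j+v_j)^2\Big].$$

The noise $v_j$ is independent of $(d_j,u_j)$, and $2u_jd_j\le u_j^2+d_j^2$. The expected change is therefore at most

$$\frac\eta\gamma\Big[-(1-\eta)\mathbb Ed_j^2+\mathbb Eu_j^2+\eta r\Big]. \tag{11}$$

Each increment of $\xi$ is independent of the current error, so it raises $\mathbb E\Phi$ by $2\kappa^2\operatorname{tr}Z$. As $\Phi$ starts at zero and stays nonnegative, summation gives

$$(1-\eta)\,\bar g\le24\kappa^2\gamma+\eta r+\frac{2\kappa^2\gamma\operatorname{tr}Z}{\eta k}.$$

Since $\eta\le\frac12$, (7) follows. ∎

### C. Proof of Theorem 1

*Choice of $Y$:* For $s>0$, choose a probability vector $\mu$ that maximizes $\operatorname{tr}Y$, where

$$M=\sum_i\mu_ic_ic_i',\qquad Y=(B^2+sM)^{1/2}.$$

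The partial derivative in $\mu_i$ is $\frac s2c_i'Y^{-1}c_i$. First-order optimality therefore gives

$$\gamma:=\max_ic_i'Y^{-1}c_i=\operatorname{tr}(MY^{-1}).$$

The trace of the square root is strictly concave. Hence the optimal $Y$ is unique and, by compactness, continuous in $s$. The quantity $s(\gamma+r)$ tends to $0$ as $s\to0$. It tends to infinity as $s\to\infty$, because $s\gamma\ge\operatorname{tr}(Y-B)$. Fix $s$ with $s(\gamma+r)=8k$.

Apply (6) to an optimal schedule. Its left side is at most $J_T^*$, and its right side is at least $\gamma/8-q/16$. Thus

$$\gamma\le8.5\,J_T^*,\qquad\operatorname{tr}(Y-B)\le\frac{8k\gamma}{\gamma+r}. \tag{12}$$

Lemma 2 with $\eta=\gamma/(2(\gamma+r))$ now gives $\bar g\le113\kappa^2\gamma\le961\kappa^2J_T^*$.

*The greedy choice:* Let $\ell_t$ be the value of $g_j$ for the last reading of step $t$. The sensor read last was available throughout the step, and variances only decrease within a step. So $\ell_t$ is the smallest $g_j$ of that step, and

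$$\frac1T\sum_t\ell_t\le\bar g.$$

Every sensor not read at step $t$ satisfies $c_i'P_{t|t}c_i\le\ell_t$. Set $\ell_\tau=0$ and $x_\tau=0$ for $\tau\le0$.

If $k=1$ or repetition is allowed, then $c_i'P_{t|t}c_i\le\ell_t$ holds for *all* sensors. Predict $c_i'x_t$ by the filtered estimate of $c_i'x_{t-1}$. By (9), $p_t\le2\ell_{t-1}+2\kappa^2q$. This proves (5) without its last term.

In general, fix a sensor $i$ and an integer $W\ge1$. For each $\tau\in\{t-W,\dots,t-1\}$, estimate $c_i'x_\tau$ by its reading if one was taken, and by its filtered estimate otherwise. Predict $c_i'x_t$ by the average of these $W$ estimates. The reading noises are independent, and $\operatorname{Var}(c_i'(x_t-x_\tau))\le\kappa^2Wq$ by (9). The triangle inequality in $L^2$ gives

$$\sqrt{p_t}\le\frac1W\sum_{\tau=t-W}^{t-1}\sqrt{\ell_\tau}+\sqrt{r/W}+\kappa\sqrt{Wq}.$$

Take $W=\max\{1,\lceil\sqrt{r/q}\,\rceil\}$, square, and average over $t$. This yields

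$$J_T\le3\bar g+3\kappa^2q+6\kappa^2\sqrt{rq},$$

which proves (5). Since $6\sqrt{rq}\le3r+3J_T^*$, (4) follows.

*Unknown initial state:* By monotonicity, (12) remains valid. The state acquires the independent summand $z_t=A^tx_0$, which we may take to be centered. Since $\kappa<\infty$, it converges geometrically to a limit $z_\infty$ with $B_0z_\infty=0$.

Our predictors are linear, so it suffices to bound their error on this summand. Apply (11) without noise, with $\xi_t\equiv z_\infty$ and

$$u_j=h_j'Bz_\infty+a_j'(z_{t_j}-z_\infty).$$

Here $(h_j'Bz_\infty)^2\le8\gamma|z_\infty|^2/T$. By (12), the initial value of $(\gamma/\eta)\Phi$ is at most $16k\gamma|z_\infty|^2$. So the bound on $\bar g$ grows by $O((1+\gamma)/T)$. The differences $z_t-z_\tau$ in the window estimate add $O(1/T)$ to $J_T$. Both terms are $O(J_T^*/T)$, since $J_T^*\ge q>0$. ∎

### D. Proof of Theorem 2

We use a stopping argument of John–Nirenberg type. Keep $Y$ and $\gamma$ from (12), and let $C_1,C_2,C_3$ denote universal constants. Put $\Gamma=\kappa^2(J_T^*+r)$ and $f_t=\max_ic_i'P_{t|t}c_i$. A sensor just read has variance at most $r$, so $f_t\le\ell_t+r$.

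*Restarting the predictor:* Fix $\tau\ge0$ and $0<\eta\le\frac12$. For readings after step $\tau$, subtract the known quantity $a_j'\hat x_{\tau|\tau}$. The remaining signal is $e_j+a_j'(x_{t_j}-x_\tau)$, where $\mathbb Ee_j^2\le f_\tau$.

Repeat the proof of Lemma 2, using $\operatorname{Var}(U+V)\le(1+\eta)\operatorname{Var}U+(1+1/\eta)\operatorname{Var}V$ to separate $e_j$. The surrogate walk now starts from zero at time $\tau$, with increment covariance $2(1+1/\eta)\kappa^2I$, and

$$u_j=\sqrt{1+\eta}\,\tilde e_j+\sqrt{2(1+1/\eta)}\;h_j'B(x_{t_j}-x_\tau),$$

where $(\tilde e_j)$ is an independent copy of $(e_j)$. By (10), $\mathbb Eu_j^2\le(1+\eta)f_\tau+C_1\Gamma/\eta$. Summing (11) and using $\operatorname{tr}Z\le8k$ gives

$$\frac1L\sum_{t=\tau+1}^{\tau+L}f_t\le(1+4\eta)f_\tau+\frac{C_2\Gamma}{\eta^2},\qquad1\le L\le T-\tau. \tag{13}$$

*Counting large values:* Let $N(\lambda)$ count the steps with $f_t>\lambda\Gamma$, where $\lambda\ge8$. Since $f_0=0$, each maximal run of such steps follows a time $\tau$ with $f_\tau\le\lambda\Gamma$. By (13) with $\eta=\lambda^{-1/3}$, the average of $f_t/\Gamma$ over the run is at most $\lambda+C_3\lambda^{2/3}$. Every term of that average exceeds $\lambda$, so Markov's inequality gives

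$$N(\lambda+2C_3\lambda^{2/3})\le N(\lambda)/2.$$

Each halving increases $\lambda^{1/3}$ by at most $2C_3/3$. Iterating from $N(8)\le T$ and using $p_t\le2f_{t-1}+2\Gamma$ proves the theorem. ∎

### E. Proof of Theorem 3

The function $s\operatorname{tr}(MY^{-1})$ is continuous, tends to $0$ as $s\to0$, and is unbounded by Lemma 1. So the required $s$ exists, and $\operatorname{tr}(Y-B)\le8k$.

Let $\rho=\sum_ir_i$. Both $\operatorname{tr}M$ and, by (6), $\frac18\operatorname{tr}(MY^{-1})-\frac1{16}\operatorname{tr}M$ are at most $\mathrm{MSE}_T^*-\rho$. Hence

$$\sum_i\omega_i=\operatorname{tr}(MY^{-1})+\rho\le8.5\,\mathrm{MSE}_T^*.$$

Algorithm 2 is Algorithm 1 applied to the rescaled readings $y_t(i)/\sqrt{\omega_i}$. For these, Lemma 2 applies with $\gamma=r=1$ and $\eta=\frac12$. Their values $\ell_t$ therefore have average at most $113\kappa^2$.

Whether or not sensor $i$ is read, $c_i'P_{t|t}c_i\le\omega_i\ell_t+r_i$. By (9),

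$$c_i'P_{t|t-1}c_i\le2(\omega_i\ell_{t-1}+r_i)+2\kappa^2|c_i|^2.$$

Summing over $i$ and averaging over $t$ gives

$$\mathrm{MSE}_T\le1921\kappa^2\,\mathrm{MSE}_T^*+3\rho+2\kappa^2\operatorname{tr}M\le2000\kappa^2\,\mathrm{MSE}_T^*.\qquad∎$$

### F. Proof of Theorem 4

Let $L=K/4$. Consider the state $(\xi_t,\zeta_t)\in\mathbb R^N\times\mathbb R$ with $Q=I$ and

$$\xi_t=w_t^{(1)},\qquad\zeta_t=\frac L{\sqrt N}\mathbf 1'\xi_{t-1}+w_t^{(2)}.$$

Here $A^2=0$ and $\|A\|=L$, so $\kappa\le2(1+L)\le K$.

*Part (a):* Take $N=1$, two sensors reading $\zeta$ and $\xi/2$, and $r=1/(4L^2)$. The greedy rule always reads $\zeta$, whose variance is at least 1. It therefore has $p_t=1+L^2$ for $t\ge2$, so $J_T\ge L^2/2$. Always reading $\xi/2$ gives $J_T+r\le3$. Both ratios are at least $L^2/6=K^2/96$.

*Part (b):* We reduce from covering, in the spirit of [7], [19]. Given sets $S_i\subseteq\{1,\dots,N\}$ and an integer $k$, it is NP-hard to distinguish the following cases ([17]; see also [18]):

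- some $k$ of the sets partition the ground set;
- any $k$ of the sets leave at least $N/3$ elements uncovered.

By replicating elements, we may assume that $N$ is a square, so that all data are rational. Use one sensor reading $\zeta$ and, for each $i$, one reading $\mathbf 1_{S_i}'\xi/N$. Let $r=1/(L^2Nk)$. Each set sensor has signal variance at most 1.

In the first case, read the partition at every step. The sum of these readings, multiplied by $L\sqrt N$, predicts the next $\zeta$ with error variance $1+L^2Nkr=2$. Thus $J_T^*+r\le3$.

In the second case, under any schedule and for each $t\ge2$, at least $N/3$ coordinates of $\xi_{t-1}$ are independent of its other coordinates and of all readings up to step $t-1$. Hence $p_t\ge L^2/3$ and $J_T^*\ge L^2/6$.

The gap between the two cases is at least $L^2/18>K^2/300$. ∎

### G. Proof of Theorem 5

Projecting the whitened state onto the span of the $c_i$, we may assume that they span $\mathbb R^n$. Let $F\succ0$ satisfy $c_i'F^{-1}c_i\le1$ for all $i$. For now, put $\alpha=\operatorname{tr}F/(2k)$ and $\beta=\sqrt{\alpha^2+2\alpha r}$. We claim that every schedule satisfies

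$$\limsup_T\bar g\le\alpha+\beta,\qquad\liminf_T\frac1T\sum_t\operatorname{tr}(F^2P_{t|t-1})\ge\beta\operatorname{tr}F+\tfrac12\operatorname{tr}F^2. \tag{14}$$

*Upper bound:* A prediction step raises $\operatorname{tr}(FP)$ by $2k\alpha$. Since $F\succeq a_ja_j'$, reading $j$ lowers it by

$$\frac{a_j'PFPa_j}{r+g_j}\ge\frac{g_j^2}{r+g_j}.$$

The average of $g_j^2/(r+g_j)$ is therefore at most $2\alpha+O(1/T)$. The function $g^2/(r+g)$ is convex and increasing, and it equals $2\alpha$ at $g=\alpha+\beta$. Jensen's inequality gives the first claim.

*Lower bound:* Let $X=F^{1/2}PF^{1/2}$ and $\Psi=\theta\operatorname{tr}X-\frac12\operatorname{tr}X^2$, with $\theta$ chosen below. A reading lowers $X$ by a matrix of rank at most one. By interlacing, the intervals between corresponding new and old eigenvalues have disjoint interiors. If $U$ is their union, then $\Psi$ falls by $\int_U(\theta-\lambda)\,d\lambda$.

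Suppose that $r>0$. The reading raises $\operatorname{tr}X^{-1}$ by $a_j'F^{-1}a_j/r$, so

$$\int_U\frac{d\lambda}{\lambda^2}\le\frac1r=\int_{\beta-\alpha}^{\beta+\alpha}\frac{d\lambda}{\lambda^2}.$$

Choose $\theta$ and $\nu>0$ so that the concave function $\theta-\lambda-\nu/\lambda^2$ vanishes at $\beta\pm\alpha$. It is positive exactly between these points. Hence

$$\int_U(\theta-\lambda)\,d\lambda\le\frac\nu r+\int_{\beta-\alpha}^{\beta+\alpha}\Big(\theta-\lambda-\frac\nu{\lambda^2}\Big)d\lambda=2\alpha(\theta-\beta).$$

For $r=0$, take $\theta=2\alpha$. The same bound holds because $\int_U(\theta-\lambda)\,d\lambda\le\theta^2/2$.

Thus the readings of one step lower $\Psi$ by at most $(\theta-\beta)\operatorname{tr}F$. The prediction at step $t$ changes $\Psi$ by

$$\theta\operatorname{tr}F-\operatorname{tr}(F^2P_{t|t-1})+\tfrac12\operatorname{tr}F^2.$$

Summing over $t$ and using $\Psi\le n\theta^2/2$ proves the second claim.

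*Part (a):* Let $M=\sum_i\mu_ic_ic_i'$ attain $\Lambda$. This matrix is nonsingular: otherwise, mixing $\mu$ with a fraction $\delta$ of the uniform distribution would gain order $\sqrt\delta$ and lose only order $\delta$. First-order optimality gives $c_i'M^{-1/2}c_i\le\Lambda$.

Take $F=\Lambda M^{1/2}$, so that $\operatorname{tr}F=\Lambda^2$ and $F^2=\Lambda^2M$. Since $\operatorname{tr}(MP_{t|t-1})\le p_t$, (14) gives $J_\infty^*\ge\beta\ge\alpha$.

For $k=1$, the greedy rule has $J_T=\bar g$, and hence $J_\infty\le\alpha+\beta$. For general $k$, we have $p_{t+1}\le\ell_t+r+q$. Therefore

$$J_\infty+r\le\alpha+\beta+q+2r\le3(J_\infty^*+r).$$

*Part (b):* In whitened coordinates, $c_i$ is the $i$th column of $Q^{1/2}$, and the cost is $\operatorname{tr}(QP_{t|t-1})$. Take $F=Q^{1/2}$ and $\omega_i=c_i'F^{-1}c_i=(Q^{1/2})_{ii}$. Apply (14) to the sensors $c_i/\sqrt{\omega_i}$, with $r=0$ and $\beta=\alpha$. Its second part is the stated lower bound.

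The weighted greedy rule has $c_i'P_{t+1|t}c_i\le\omega_i\ell_t+Q_{ii}$ for every $i$. By the first part of (14), the long-run average of $\ell_t$ is at most $\operatorname{tr}Q^{1/2}/k$. Summing over $i$ gives the upper bound. ∎
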